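# Bandwidth Matrices and the Creation of Modes by Normal Kernel Smoothing

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In two or more dimensions, kernel smoothing can turn a unimodal density into a multimodal one. We ask which target densities are protected from this effect for every bandwidth matrix. Protection is known for log-concave targets and for centrally symmetric targets with convex contours. We prove it for a class that allows both skewness and polynomial tails. If the kernel is normal and the $d$-variate target $f$ has $f^{-1/\beta}$ convex for some $\beta\ge d+3$, then for every bandwidth matrix the expected density estimate has exactly one stationary point, a non-degenerate maximum. If $d\ge2$ and $\beta<d-1$, then any given bandwidth matrix creates arbitrarily many modes from suitable targets of this form. The critical exponent therefore lies between $d-1$ and $d+3$; its exact value remains open. For large samples the positive result carries over to the estimate itself, above a fixed small level and uniformly over compact sets of bandwidth matrices.

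*Key words:* Brascamp–Lieb inequality, full bandwidth matrix, oversmoothing, $s$-concave density, spurious mode, strong unimodality

## 1. Introduction

Let $X_1,\dots,X_n$ be independent observations from a density $f$ on $\mathbb R^d$. The kernel estimator of $f$ and its expectation are

$$\hat f(x;\mathbf H)=n^{-1}\sum_{i=1}^nK_{\mathbf H}(x-X_i),\qquad f_{\mathbf H}(x)=\mathbb E\hat f(x;\mathbf H)=(f*K_{\mathbf H})(x).$$

Here $K_{\mathbf H}(x)=|\mathbf H|^{-1/2}K(\mathbf H^{-1/2}x)$, and the bandwidth matrix $\mathbf H$ ranges over the set $\mathcal H$ of symmetric positive-definite matrices. We are mainly concerned with $K=\phi$, the standard $d$-variate normal density.

The modes (local maxima) of $\hat f$ are often read as evidence of structure in the data. For univariate data and a normal kernel, smoothing bias cannot split a single mode. The function $f_{\mathbf H}$ is unimodal whenever $f$ is (Ibragimov, 1956), and the number of modes of $\hat f$ never increases with the bandwidth (Silverman, 1981). Both statements fail when $d\ge2$ (Lifshitz & Pizer, 1990; Carreira-Perpiñán & Williams, 2003).

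Duong & Hazelton (2005, section 5.4) showed that this failure matters for bandwidth selection. For child mortality data, their diagonal cross-validation selectors gave smooth, clearly bimodal estimates, while their full smoothed cross-validation selector gave a unimodal one. They reproduced the effect with a unimodal 'dumbbell' target, whose narrow bar was flattened by smoothing across it.

That example raises the question of which targets admit such an artefact at all. We know of two classical conditions that exclude it for every $\mathbf H$. If $f$ is log-concave then so is $f_{\mathbf H}$ (Prékopa, 1973). If $f$ is centrally symmetric with convex upper level sets, then $f_{\mathbf H}$ is non-increasing along rays from the centre (Anderson, 1955). Neither condition allows a skewed density with polynomial tails. Moreover, the first cannot be extended by finding a weaker concavity property that smoothing preserves. Normal smoothing can destroy the convexity of contours (Ishige & Salani, 2008), and for $d\ge2$ log-concavity is the weakest of the usual generalized concavity properties that survives it (Ishige *et al.*, 2024).

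In this paper we show that uniqueness of the mode survives well after convexity of the contours is lost. Section 2 describes the targets considered, for which $f^{-1/\beta}$ is convex. In section 3 we show that the normal kernel creates no mode when $\beta\ge d+3$, and that it can create any number when $\beta<d-1$. We also give a large sample version for $\hat f$. Section 4 contains examples, and section 5 records what is left open.

## 2. Convexity classes of target densities

For $\beta>0$, let $\mathcal C_\beta$ be the set of probability densities of the form

$$f=V^{-\beta}\ \text{ on }\Omega,\qquad f=0\ \text{ outside }\Omega,$$

where $\Omega\subseteq\mathbb R^d$ is open and convex and $V:\Omega\to(0,\infty)$ is convex. These are the $(-1/\beta)$-concave densities of Borell (1975). They have been used as a shape constraint in density estimation (for example, see Koenker & Mizera, 2010). Every member has convex upper level sets.

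Each class is invariant under invertible affine maps. The classes shrink as $\beta$ grows, because $V^r$ is convex for $r\ge1$, and all of them contain the log-concave densities. When $\beta>d$ the tails may be as heavy as those of a multivariate $t$ density with $\beta-d$ degrees of freedom.

For polynomial kernels, standard convexity theory applies to these classes. If $K(x)\propto(1-|x|^2)_+^q$ and $\beta\ge d+q$, the Borell–Brascamp–Lieb inequality shows that $f_{\mathbf H}$ has convex upper level sets (Borell, 1975; Brascamp & Lieb, 1976). The normal kernel is the rescaled limit as $q\to\infty$, so this argument gives nothing for it at any finite $\beta$.

Indeed, convexity of the contours fails for the normal kernel however large $\beta$ is. Let $d\ge2$, $\beta>1$ and $f(y)\propto(1+y_1)^{-\beta}$ on $(0,\infty)\times(-1,1)^{d-1}$. Then $(f*\phi)(u,z)=a(u)b(z)$, where $a(u)\sim u^{-\beta}$ as $u\to\infty$ and $b(z)\to0$ as $|z|\to\infty$. Let $u$ and $|z|$ tend to infinity with $a(u)b(0)=a(0)b(z)$. The value at the midpoint of $(u,0)$ and $(0,z)$, divided by the common value at those points, is $\{2^\beta+o(1)\}b(z/2)/b(0)$, which tends to zero.

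## 3. Modes of smoothed densities

### 3.1. Targets for which no mode is created

**Theorem 1**

*Assume that:*

(A1) *$K$ is the normal kernel.*

(A2) *$f\in\mathcal C_\beta$ for some $\beta\ge d+3$.*

*Then for every $\mathbf H\in\mathcal H$ the function $f_{\mathbf H}$ has exactly one stationary point. This point is the global maximum, and the Hessian of $f_{\mathbf H}$ there is negative definite.*

All proofs are in the appendix. For theorem 1, we write $f$ as a one-parameter mixture of log-concave functions and bound the Hessian of each smoothed component by a variance inequality. That inequality adapts the argument by which Eskenazis & Moschidis (2021) proved the dimensional Gaussian Brunn–Minkowski inequality for symmetric sets. Functional and entropic extensions of their result, also under symmetry, are due to Cordero-Erausquelin & Eskenazis (2025) and Aishwarya & Li (2025).

Without symmetry, the bound acquires a term of the wrong sign, which measures how far each component is from being stationary. The main step is to absorb this term at a stationary point of the mixture. We do so by a one-dimensional Hardy inequality whose constants do not depend on $d$.

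### 3.2. Targets for which modes are created

Condition (A2) cannot be weakened by more than an additive constant.

**Theorem 2**

*Assume* (A1)*, and let $d\ge2$ and $0<\beta<d-1$. For every $\mathbf H\in\mathcal H$ and every integer $k\ge1$ there is a bounded, compactly supported $f\in\mathcal C_\beta$ such that $f_{\mathbf H}$ has at least $k$ strict local maxima.*

The target is supported on a narrow cone and decreases away from the apex. As with the dumbbell, smoothing across the narrow direction replaces the height of the density by its cross-sectional mass. The construction exploits the familiar fact that marginals of densities with convex contours need not be unimodal (see Dharmadhikari & Joag-Dev, 1988).

Let $\beta_d$ be the infimum of those $\beta$ for which $f*\phi_{\mathbf H}$ has a single mode for all $f\in\mathcal C_\beta$ and all $\mathbf H\in\mathcal H$. Theorems 1 and 2 give

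$$d-1\le\beta_d\le d+3\qquad(d\ge2).\tag{1}$$

To our knowledge, $\beta_d$ was not previously known to be finite. By affine invariance of $\mathcal C_\beta$, its value is the same for scalar, diagonal and full bandwidth matrices.

### 3.3. Modes of the density estimate

The non-degeneracy in theorem 1 allows us to pass from $f_{\mathbf H}$ to $\hat f$. We disregard very low modes, since isolated observations in the tails produce these.

**Theorem 3**

*Under the conditions of theorem 1, let $\mathcal H_0\subset\mathcal H$ be compact and let $0<\ell<\min_{\mathbf H\in\mathcal H_0}\max_xf_{\mathbf H}(x)$. With probability one, for all sufficiently large $n$ and simultaneously for all $\mathbf H\in\mathcal H_0$, the estimate $\hat f(\cdot\,;\mathbf H)$ has exactly one stationary point in $\{x:\hat f(x;\mathbf H)\ge\ell\}$.*

Because the conclusion is simultaneous, it covers any data-driven choice from $\mathcal H_0$, however badly oriented. In contrast, for the target and matrix in theorem 2, uniform convergence of $\hat f$ to $f_{\mathbf H}$ implies that almost surely $\hat f$ eventually has at least $k$ modes with heights bounded away from zero.

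## 4. Examples

The following families satisfy (A2). In general they are neither log-concave nor centrally symmetric.

*Truncated $t$ densities.* The $d$-variate $t$ density with $\nu$ degrees of freedom has $V(y)\propto(\nu+|y|^2)^{1/2}$ and $\beta=d+\nu$. Restriction to a convex set with non-empty interior preserves the class, so theorem 1 applies to every such truncation when $\nu\ge3$.

*Skew-$t$ densities.* The skew-$t$ density of Azzalini & Capitanio (2003) is a $d$-variate marginal of a $(d+1)$-variate $t$ density restricted to a half-space. Integrating out one coordinate lowers $\beta$ by one (Borell, 1975). The density therefore belongs to $\mathcal C_{d+\nu}$, and theorem 1 applies for $\nu\ge3$ and every skewness vector.

*Multivariate Pareto densities.* The density proportional to $(1+y_1+\dots+y_d)^{-d-a}$ on the positive orthant has affine $V$, and is covered when $a\ge3$.

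In each family the boundary case includes densities with infinite third moments.

## 5. Conclusions

With a normal kernel, no bandwidth matrix can split the mode of a target for which $f^{-1/(d+3)}$ is convex, although the smoothed contours need not be convex. Convex contours of the target give no such protection by themselves, and neither does membership of $\mathcal C_\beta$ with $\beta<d-1$.

We have not closed the gap in (1). It is natural to conjecture that $\beta_d=d-1$, which agrees with Ibragimov's theorem when $d=1$. Our results also concern modes caused by bias. When $\mathbf H\to0$, sampling variation can create further modes, and theorem 3 does not address that regime.

## Appendix: proofs of theorems

### Proof of theorem 1

We use two published facts. Let $Y$ have density proportional to $e^{-W}\phi$, with $W$ smooth and convex on $\mathbb R^d$, and put $Lu=\Delta u-(y+\nabla W)\cdot\nabla u$.

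(F1) The functions $Lu$, for $u\in C_c^\infty(\mathbb R^d)$, are dense among the square integrable functions of $Y$ with mean zero (Cordero-Erausquelin *et al.*, 2004).

(F2) For smooth, square integrable $h$, $\operatorname{Var}h(Y)\le\mathbb E|\nabla h(Y)|^2$ (Brascamp & Lieb, 1976).

The first lemma is a Gaussian counterpart of the bound $\operatorname{Var}W\le d$ for a log-concave density $e^{-W}$ (Nguyen, 2014). The use of (F2) in its proof follows Eskenazis & Moschidis (2021).

**Lemma 1**

*Let $W\ge0$ be convex on a non-empty open convex set $\Omega$. Let $Y$ have density proportional to $e^{-W(y)}\phi(y-x)$ on $\Omega$, and put $\mu=\mathbb EY-x$. Then for all $\theta\in\mathbb R^d$ and $c\in\mathbb R$,*

$$\operatorname{Var}\{\theta\cdot Y+cW(Y)\}\le|\theta-c\mu|^2+dc^2 .$$

*Proof.* By translation take $x=0$. Suppose first that $\Omega=\mathbb R^d$ and $W$ is smooth. Let $h=\theta\cdot y+cW$, $u\in C_c^\infty$ and $w=\nabla u$. Write $\|\cdot\|$ for the Frobenius norm. Integration by parts gives

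$$-\mathbb E[hLu]=\mathbb E[(\theta+c\nabla W)\cdot w],\qquad \mathbb E[\nabla W\cdot w]=\mathbb E[\Delta u-Y\cdot w],$$

$$\mathbb E(Lu)^2=\mathbb E\big[\|D^2u\|^2+|w|^2+w^{\mathrm T}(D^2W)w\big].$$

Since $D^2W$ is positive semi-definite, it follows that

$$-2\mathbb E[hLu]-\mathbb E(Lu)^2\le dc^2+\mathbb E\big[2\theta\cdot w-2cY\cdot w-|w|^2-\|D^2u-c\mathbf I\|^2\big].\tag{2}$$

Put $\bar w=\mathbb Ew$. Applying (F2) to each coordinate of $w-cy$ gives

$$\mathbb E\|D^2u-c\mathbf I\|^2\ge\mathbb E|(w-\bar w)-c(Y-\mu)|^2\ge-2c\{\mathbb E[Y\cdot w]-\mu\cdot\bar w\}.$$

The right-hand side of (2) is therefore at most

$$dc^2+2(\theta-c\mu)\cdot\bar w-|\bar w|^2\le dc^2+|\theta-c\mu|^2 .$$

By (F1), the supremum over $u$ of the left-hand side of (2) is $\operatorname{Var}h$.

For general $W$, mollify the convex $j$-Lipschitz function $\inf_{z\in\Omega}\{W(z)+j|y-z|\}$ at scale $j^{-2}$. The resulting functions $W_j\ge0$ are smooth and convex. They tend to $W$ on $\Omega$ and to infinity outside its closure. As $(1+t^2)e^{-t}$ is bounded for $t\ge0$, all the moments involved converge by dominated convergence. ∎

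By affine invariance and nesting of the classes, we may take $\mathbf H=\mathbf I$ and $\beta=d+3$. Write $F=f*\phi$. We first note that, for some $\epsilon>0$,

$$V(y)\ge\epsilon(1+|y|)\qquad(y\in\Omega).\tag{3}$$

The sets $\{V<\lambda\}$ are open, convex and of finite volume, hence bounded, so $V$ grows at least linearly. Suppose that $\inf V=0$, and take a ball $B\subset\Omega$ on which $V\le M$. For $0<t<1$ choose $y$ with $V(y)\le tM$. Then $V\le2tM$ on $(1-t)y+tB$, so $1\ge(2tM)^{-\beta}t^d\operatorname{vol}(B)$. This is false for small $t$, and (3) follows.

For $x\in\mathbb R^d$ and $s\in\mathbb R$ put $W=e^sV$ and

$$G(x,s)=\beta s+\log\int_\Omega e^{-W(y)}\phi(y-x)\,\mathrm dy .$$

The function $G$ is smooth, and $\Gamma(\beta)F(x)=\int e^{G(x,s)}\,\mathrm ds$. For each $(x,s)$ let $Y$ be distributed as in lemma 1, with mean $m=x+\mu$ and covariance matrix $\mathbf C$, and abbreviate $W(Y)$ to $W$. A prime denotes differentiation in $s$. Then

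$$G'=\beta-\mathbb EW,\qquad G''=G'-\beta+\operatorname{Var}W,\qquad \mu'=-\operatorname{Cov}(Y,W).$$

Expanding the variance in lemma 1 now gives, for all $\theta$ and $c$,

$$\theta^{\mathrm T}(\mathbf C-\mathbf I)\theta\le2c\,\theta\cdot(\mu'-\mu)+c^2\big(|\mu|^2-3+G'-G''\big).\tag{4}$$

The next lemma compares two different values of $s$.

**Lemma 2**

*Let $\mu_i$ and $G_i'$ be the values of $\mu$ and $G'$ at $(0,s_i)$ for $i=0,1$, and put $\rho=e^{s_1-s_0}$. Then*

$$|\mu_1|^2+(\rho-1)G_1'\le(1+\rho^2)\,\mu_0\cdot\mu_1-3(\rho-1)^2+\rho(\rho-1)G_0' .\tag{5}$$

*Proof.* For fixed $s$, the laws of $Y$ form a minimal exponential family with natural parameter $x$ ranging over $\mathbb R^d$. The mean map of such a family is a bijection onto the interior of the convex hull of the support (Barndorff-Nielsen, 1978, theorem 9.2), which here is $\Omega$. Its Jacobian $\mathbf C$ is non-singular, so $x$ is a smooth function of $(m,s)\in\Omega\times\mathbb R$.

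For $0\le\lambda\le1$ define a path by

$$e^s=(1-\lambda)e^{s_0}+\lambda e^{s_1},\qquad e^sm=(1-\lambda)e^{s_0}\mu_0+\lambda e^{s_1}\mu_1 .$$

Then $m$ stays in $\Omega$, and $x=0$ at both ends. Let a dot denote differentiation in $\lambda$, and put $\theta=\dot x$, $c=-\dot s$ and $h=\theta\cdot Y+cW$. Since $e^s$ and $e^sm$ are affine in $\lambda$, we have $\ddot s=-c^2$ and $\ddot m=2c\dot m$. Differentiating the law of $Y$ gives

$$\dot m=\operatorname{Cov}(Y,h),\qquad\dot\mu=\dot m-\theta,\qquad\frac{\mathrm d}{\mathrm d\lambda}\mathbb EW=\operatorname{Cov}(W,h)-c\,\mathbb EW .$$

Let $\Psi=-\mu\cdot\dot m+(\mathbb EW-d)\dot s$ and $\tilde h=(\dot m+c\mu)\cdot Y+cW$. Then

$$\begin{aligned}\dot\Psi&=dc^2-|\dot m|^2+\theta\cdot\dot m-2c\,\mu\cdot\dot m-c\operatorname{Cov}(W,h)\\&=\big\{|\dot m|^2+dc^2-\operatorname{Var}\tilde h\big\}+\operatorname{Var}(\tilde h-h).\end{aligned}$$

The second equality uses

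$$\operatorname{Var}h=\theta\cdot\dot m+c\operatorname{Cov}(W,h),\qquad\operatorname{Cov}(\tilde h,h)=(\dot m+c\mu)\cdot\dot m+c\operatorname{Cov}(W,h).$$

The term in braces is non-negative by lemma 1. Hence $\Psi(0)\le\Psi(1)$.

At $\lambda=0$ we have $\dot m=\rho(\mu_1-\mu_0)$ and $\dot s=\rho-1$. At $\lambda=1$ we have $\dot m=(\mu_1-\mu_0)/\rho$ and $\dot s=(\rho-1)/\rho$. Also $\mathbb EW-d=3-G'$. The inequality $\rho\Psi(0)\le\rho\Psi(1)$ therefore reads

$$-\rho^2\mu_0\cdot(\mu_1-\mu_0)+\rho(\rho-1)(3-G_0')\le-\mu_1\cdot(\mu_1-\mu_0)+(\rho-1)(3-G_1').$$

This is (5) with an additional term $-\rho^2|\mu_0|^2$ on the right, which we discard. ∎

Now take any stationary point of $F$ and translate it to the origin. From here on $G$, $\mu$ and $\mathbf C$ are evaluated at $x=0$. Let

$$p(s)=e^{G(0,s)}/\{\Gamma(\beta)F(0)\}.$$

This is a smooth, positive probability density with $p'=G'p$. By (3), both $p$ and $|p'|$ are bounded by a multiple of $\exp(\beta s-\epsilon e^s/2)$. Write $\langle\cdot\rangle$ for expectation under $p$, and $P$ for its distribution function.

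Mixing the laws of $Y$ over $p$ gives the density $f\phi/F(0)$, which has moments of all orders. In particular $\langle|\mu|^2\rangle<\infty$, and

$$\langle\mu\rangle=\frac{\nabla F(0)}{F(0)}=0,\qquad\frac{D^2F(0)}{F(0)}=\langle\mathbf C-\mathbf I+\mu\mu^{\mathrm T}\rangle.\tag{6}$$

**Lemma 3**

*For every $\sigma\in C_c^\infty(\mathbb R)$,*

$$\big\langle\sigma'^2+(4-|\mu|^2)\sigma^2\big\rangle\ge\langle\sigma\rangle^2+\tfrac19\langle\sigma^2\rangle .$$

*Proof.* Fix $s_1=s$, divide (5) by $1+\rho^2$, and integrate against $p(s_0)\,\mathrm ds_0$. The term $\mu_0\cdot\mu_1$ integrates to zero by (6). Since $\partial\rho/\partial s_0=-\rho$, integration by parts gives

$$\int\frac{\rho(\rho-1)}{1+\rho^2}\,p'(s_0)\,\mathrm ds_0=\int\frac{\rho(\rho^2+2\rho-1)}{(1+\rho^2)^2}\,p(s_0)\,\mathrm ds_0 .$$

Let $Q_s$ denote expectation over $s_0$ under the density proportional to $p(s_0)/(1+\rho^2)$, and put $\kappa(s)=Q_s[\rho-1]$. We have shown that

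$$|\mu|^2+\kappa G'\le Q_s\left[\frac{\rho(\rho^2+2\rho-1)}{1+\rho^2}-3(\rho-1)^2\right].$$

The function $\kappa$ is smooth, and $\kappa^2\le Q_s[(\rho-1)^2]$. Increasing functions of $\rho$ have non-negative covariance, so

$$\kappa'=Q_s[\rho]-\operatorname{Cov}_{Q_s}\left(\rho,\frac{2\rho^2}{1+\rho^2}\right)\le Q_s[\rho].$$

Adding these three bounds gives

$$|\mu|^2+\kappa G'+\kappa'+\kappa^2\le Q_s[J(\rho)],\qquad J(\rho)=\frac{2\rho^2(1+\rho)}{1+\rho^2}-2(\rho-1)^2 .$$

For $\rho\le1$ we have $J(\rho)\le2$. For all $\rho>0$, the inequality $4\rho(1+\rho)\le5(1+\rho^2)$ gives

$$J(\rho)\le\tfrac52\rho-2(\rho-1)^2\le\tfrac{105}{32}<\tfrac{10}3 .$$

The weight $1/(1+\rho^2)$ decreases in $\rho$, so the $Q_s$-probability of $\{\rho>1\}$ is at most its probability under $p$, namely $P(s)$. Therefore

$$|\mu|^2+\kappa G'+\kappa'+\kappa^2\le4-\omega,\qquad\text{where }\ \omega=2-\tfrac43P\ge\tfrac23 .$$

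A further integration by parts yields

$$0\le\langle(\sigma'-\kappa\sigma)^2\rangle=\big\langle\sigma'^2+(\kappa^2+\kappa'+\kappa G')\sigma^2\big\rangle\le\big\langle\sigma'^2+(4-|\mu|^2)\sigma^2\big\rangle-\langle\omega\sigma^2\rangle .$$

Finally, $P$ is uniformly distributed under $p$, so $\langle1/\omega\rangle=\frac34\log3<\frac56$. The Cauchy–Schwarz inequality gives $\langle\sigma\rangle^2\le\frac56\langle\omega\sigma^2\rangle$, and $\frac16\langle\omega\sigma^2\rangle\ge\frac19\langle\sigma^2\rangle$. ∎

We can now complete the proof of theorem 1. Fix a unit vector $\theta$ and put $g=\theta\cdot\mu$, so that $\langle g\rangle=0$. For $\sigma\in C_c^\infty(\mathbb R)$ define $T\sigma=\sigma'+(G'+1)\sigma$. Integration by parts gives

$$\langle T\sigma\rangle=\langle\sigma\rangle,\qquad\langle gT\sigma\rangle=-\langle\sigma(g'-g)\rangle,\qquad\langle(T\sigma)^2\rangle=\big\langle\sigma'^2+(1+G'-G'')\sigma^2\big\rangle .$$

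Apply (4) with $c=-\sigma(s)$ and substitute in (6). These identities and lemma 3 give

$$\begin{aligned}\frac{\theta^{\mathrm T}D^2F(0)\theta}{F(0)}&\le\langle(g+T\sigma)^2\rangle-\big\langle\sigma'^2+(4-|\mu|^2)\sigma^2\big\rangle\\&\le\operatorname{Var}_p(g+T\sigma)-\tfrac19\langle\sigma^2\rangle .\end{aligned}\tag{7}$$

The functions $T\sigma$, together with the constants, span a dense subspace of $L^2(p)$. To see this, note that $pT\sigma=e^{-s}(e^sp\sigma)'$. A function orthogonal to every $T\sigma$ is therefore a multiple of $e^s$, and it vanishes if it is also orthogonal to the constants. So there are $\sigma_j$ with $\operatorname{Var}_p(g+T\sigma_j)\to0$.

Suppose first that $g$ is not identically zero. If $\langle\sigma_j^2\rangle\to0$ along a subsequence, then $\langle g+T\sigma_j\rangle=\langle\sigma_j\rangle\to0$, so $T\sigma_j\to-g$ in $L^2(p)$ along it. But $\sigma_j\to0$ in $L^2(p)$ forces $T\sigma_j\to0$ in the sense of distributions, a contradiction. Hence $\liminf\langle\sigma_j^2\rangle>0$, and (7) gives $\theta^{\mathrm T}D^2F(0)\theta<0$.

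Suppose instead that $g\equiv0$. For each $s$, the variable $U=\theta\cdot Y$ has mean zero and density $\psi\phi_1$, where $\phi_1$ is the univariate standard normal density. The factor $\psi$ is log-concave, as a marginal of a log-concave function (Prékopa, 1973), and it vanishes at infinity by (3). Its non-empty upper level sets are thus nested bounded intervals, whose closures share a point $u_0$. For such an interval with endpoints $a<b$,

$$\int_a^b\{u(u-u_0)-1\}\phi_1(u)\,\mathrm du=-(b-u_0)\phi_1(b)-(u_0-a)\phi_1(a)<0 .$$

Integrating over the levels gives $\theta^{\mathrm T}\mathbf C\theta=\mathbb E[U(U-u_0)]<1$ for every $s$. By (6), again $\theta^{\mathrm T}D^2F(0)\theta<0$.

Every stationary point of $F$ is therefore a non-degenerate maximum. Since $F$ is positive and vanishes at infinity, each ascending gradient trajectory stays in a compact set. That set contains finitely many stationary points, and the trajectory converges to one of them. The basins of attraction are open, disjoint and cover $\mathbb R^d$. As $\mathbb R^d$ is connected, there is exactly one. ∎

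### Proof of theorem 2

By affine invariance take $\mathbf H=\mathbf I$. Put $r=(d-1)/\beta>1$. We construct an increasing, convex, piecewise linear function $v$, writing $e(u)=uv'(u)/v(u)$.

Start with $v(u)=1+u$ on $[0,u_1]$, where $u_1=1$, so that $e(u_1-)<r$. At a knot $u_j$ with $e(u_j-)<r$, increase the slope until $e(u_j+)>r$. Along the new linear piece $e(u)\to1$ as $u\to\infty$, so the next knot can be placed where $e(u_{j+1}-)<r$. After $k$ knots, stop at some $R>u_k$.

The function $M(u)=u^{d-1}v(u)^{-\beta}$ has logarithmic derivative $\beta\{r-e(u)\}/u$. It therefore has a strict local maximum at each knot. Choose disjoint intervals $[a_j,b_j]\subset(0,R)$, with $u_j$ in their interiors, such that $M(a_j)$ and $M(b_j)$ are both less than $M(u_j)$.

For $N\ge1$ let $f(y_1,z)\propto v(y_1/N)^{-\beta}$ on the cone

$$\{(y_1,z)\in\mathbb R\times\mathbb R^{d-1}:0<y_1<NR,\ |z|<y_1/N^2\}.$$

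This density is bounded and compactly supported, and it belongs to $\mathcal C_\beta$. With $F=f*\phi$ and $Z$ standard normal in $\mathbb R^{d-1}$,

$$F(Nu,z)\propto\int_0^RN\phi_1\{N(u-t)\}\,v(t)^{-\beta}\,N^{d-1}\Pr(|Z+z|<t/N)\,\mathrm dt .\tag{8}$$

As $N\to\infty$, $N^{d-1}\Pr(|Z|<t/N)$ converges uniformly on $[0,R]$ to a positive multiple of $t^{d-1}$. At $z=0$ the integral in (8) thus converges to the same multiple of $M(u)$, for each $u\in(0,R)$.

For large $N$, it follows that $u\mapsto F(Nu,0)$ has a local maximum inside each $[a_j,b_j]$. These maxima are strict, because the function is real analytic and not constant. Finally, $\Pr(|Z+z|<t/N)$ is uniquely maximized at $z=0$, so $F(Nu,z)<F(Nu,0)$ for $z\ne0$. The $k$ points are therefore strict local maxima of $F$. ∎

### Proof of theorem 3

Consider the functions $y\mapsto\partial^\alpha\phi_{\mathbf H}(x-y)$, for $x\in\mathbb R^d$, $\mathbf H\in\mathcal H_0$ and partial derivatives of order $|\alpha|\le2$. They are uniformly bounded and uniformly Lipschitz. The empirical distribution converges almost surely in the bounded Lipschitz metric. So, with probability one, $\hat f(x;\mathbf H)-f_{\mathbf H}(x)$ and its first two derivatives in $x$ tend to zero uniformly on $\mathbb R^d\times\mathcal H_0$.

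By theorem 1 and the implicit function theorem, the mode $x_{\mathbf H}$ of $f_{\mathbf H}$ is continuous in $\mathbf H$. The set $\{(x,\mathbf H):\mathbf H\in\mathcal H_0,\ f_{\mathbf H}(x)\ge\ell/2\}$ is compact. Hence there are $\delta,\eta>0$ such that, for all $\mathbf H\in\mathcal H_0$:

(i) if $|x-x_{\mathbf H}|\le\delta$, then $f_{\mathbf H}(x)\ge\ell+\eta$ and every eigenvalue of $D^2f_{\mathbf H}(x)$ is at most $-\eta$;

(ii) if $|x-x_{\mathbf H}|\ge\delta$ and $f_{\mathbf H}(x)\ge\ell/2$, then $|\nabla f_{\mathbf H}(x)|\ge\eta$.

For large $n$, (ii) excludes stationary points of $\hat f$ of height at least $\ell$ outside the ball in (i). On that ball, $\hat f$ is strictly concave and exceeds $\ell$. Its value at the centre exceeds all its boundary values, since the corresponding gap for $f_{\mathbf H}$ is at least $\eta\delta^2/2$. It therefore has exactly one stationary point in the ball. ∎
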